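# Polarization Need Not Grow with Bias: Prescribed Phase Diagrams for Weak Biased Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the outcome of the biased assimilation model depends on the bias parameter when the network is held fixed. Known results suggest that a weaker bias makes polarization harder to sustain. It is shown that no such rule holds in the range $(0,1)$ of weak bias. Take any two sets of weak bias values, the first at a positive distance from the second and from zero. Then there is a single connected undirected network with unit edge weights that has two properties. For every common bias in the first set, it has a locally asymptotically stable equilibrium in which nearly half of the individuals are close to each extreme. For every common bias in the second set, almost every initial state leads to an extreme consensus. A similar result, without control of the sizes of the two camps, holds for any finite number of groups with their own weak biases. The networks constructed are large, but a weighted path of five individuals already shows that lowering the bias can create a stable disagreement.

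## I. Introduction

A central aim of opinion dynamics is to explain why some groups come to agree while others split. The repeated averaging model of DeGroot [1] accounts for agreement. To account for splitting, Dandekar, Goel and Lee [2] added biased assimilation, the tendency to give more credit to evidence that supports one's current view [3]. Its strength is measured by a parameter $b$.

The results known for this model point in one direction. On a two-island network with symmetric initial opinions, raising $b$ takes the outcome from consensus to persistent disagreement and then to polarization [2]. Chen et al. [4] determined interior equilibria on complete, star and cycle graphs. Xia et al. [5] proved that exact polarization is unstable on every strongly connected network under weak bias ($0<b<1$), and that it is stable on two-island networks under strong bias ($b>1$). They suggested that reducing individual bias could be the first step in reducing polarization. An extension to signed networks is studied in [6].

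This suggestion raises a question that, to our knowledge, has not been considered. *On a fixed network, which sets of weak bias values can support a stable disagreement?* If less bias always helped, each such set would be empty or an interval ending at $1$.

We show that these sets are arbitrary, up to any prescribed resolution and away from $b=0$, even for undirected graphs with unit weights. One network can have a stable, almost perfectly polarized state for all $b\in[0.01,0.02]$, and yet reach consensus from almost every initial state for all $b\in[0.03,1)$. Another can alternate between the two behaviors any given number of times. When the population consists of $r$ groups with different biases, the region of stable disagreement in $(0,1)^r$ can be prescribed in the same approximate sense.

The construction is a long chain along which the boundary between two camps can move, together with individuals who listen to both camps and stop that boundary only at the chosen biases. Several ingredients come from other fields. The energy function is of the kind used for neural networks [7], [8]. Trapping an interface behind an energy barrier follows Matano [9] and Kohn and Sternberg [10]. Excluding equilibria by a translation is a discrete form of an argument of Esteban and Lions [11], and here it must overcome the pinning of fronts on lattices [12]. The approximation step uses the duality method of Cybenko [13].

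Section II describes the model. Section III states and interprets the results, which are proved in Section IV. Section V gives a small example, and Section VI concludes.

*Notation:* The all-one and all-zero vectors are $\mathbf 1$ and $\mathbf 0$. Vector inequalities, strict or not, hold in every coordinate. A superscript $+$ denotes the state after one update.

## II. The Model for Opinion Dynamics with Weak Bias

Consider $N\ge2$ individuals on a connected undirected graph $\mathbb G$, with edge weights $w_{ij}=w_{ji}>0$, self-weights $w_{ii}\ge0$ and neighbor sets $\mathcal N_i$. Let $d_i=\sum_{j\in\mathcal N_i}w_{ij}$ and $s_i=\sum_{j\in\mathcal N_i}w_{ij}x_j$. The opinions are updated simultaneously by

$$
x_i^+=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}(d_i-s_i)},\qquad 0<b_i<1. \tag{1}
$$

We work in the invariant open cube $(0,1)^N$, and "equilibrium" means an equilibrium in this cube. No stable outcome other than the extreme consensus states $\mathbf 0$ and $\mathbf 1$ is lost in this way. Indeed, with $\bar b=\max_i b_i$, there is $c>0$ such that

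$$
1-x_i^+\ge c\,(1-x_i)^{\bar b}(1-x_j)\qquad (j\in\mathcal N_i), \tag{2}
$$

and likewise with $x$ in place of $1-x$. An extreme opinion is therefore repelling unless all neighbors share it.

A *stable disagreement* is a locally asymptotically stable equilibrium with opinions on both sides of $\frac12$. The system has *almost global extreme consensus* if $x(k)$ tends to $\mathbf 0$ or $\mathbf 1$ for Lebesgue almost every $x(0)$. These two properties exclude each other.

### A. The Role of the Bias Parameter

Put $u=2x-\mathbf 1$. The dynamics commutes with $u\mapsto-u$. Let $A$ be the matrix of edge weights with zero diagonal, $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. We call $m_i=(Pu)_i$ the *input* of individual $i$. For $0\le b<1$ define increasing bijections of $[-1,1]$ by

$$
g_b(t)=\tanh\big((1-b)\operatorname{artanh}t\big),\qquad h_b=g_b^{-1}.
$$

Write $g_i=g_{b_i}$, and let $g(u)$ have entries $g_i(u_i)$. Equation (1) is equivalent to

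$$
\frac{x_i^+}{1-x_i^+}=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)},
$$

which gives the following facts (compare [4, Lemma 1 and Theorem 1]).

- **(F1)** The derivatives of $u_i^+$ with respect to $u_i$ and $u_j$, $j\in\mathcal N_i$, are positive. The update thus preserves order.
- **(F2)** One has $u_i^+-u_i=\gamma_i(u)\,(m_i-g_i(u_i))$, where $\gamma_i>0$ is $d_i[x_i^{b_i}(1-x_i)+x_i(1-x_i)^{b_i}]$ divided by the denominator of (1). Also, $u_i^+$ lies between $u_i$ and $\tanh(b_i\operatorname{artanh}u_i+\operatorname{artanh}m_i)$.
- **(F3)** If $u(0)>\mathbf 0$, then $u(k)\to\mathbf 1$. The only equilibrium with $u\ge\mathbf 0$ is $u=\mathbf 0$.

For (F3), note that a smallest coordinate $u_i\in(0,1)$ has $m_i\ge u_i>g_i(u_i)$. The trajectory from $t\mathbf 1$, $0<t<1$, therefore increases to $\mathbf 1$, and (F1) gives the first claim. A nonnegative equilibrium must have a zero coordinate, and zeros spread to neighbors.

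By (F2), the equilibria are the solutions of $u_i=h_{b_i}(m_i)$, so the bias acts as a gain. A high gain helps a member of a camp to resist a dissenting minority. It also turns the slight leaning of someone who listens to both camps into strong support for one of them. The results below come from the competition between these effects.

## III. Main Results

### A. Homogeneous Bias

**Theorem 1.** *Let $\mathcal B_+,\mathcal B_-\subset(0,1)$, with $\mathcal B_+$ at a positive distance from $\mathcal B_-\cup\{0\}$, and let $0<\epsilon<\frac12$. There is a connected undirected graph with unit edge weights on which system (1), with $b_i=b$ for all $i$ and arbitrary self-weights, has the following properties.*

1. *For every $b\in\mathcal B_+$, there is a stable disagreement with at least $(\frac12-\epsilon)N$ opinions below $\epsilon$ and at least $(\frac12-\epsilon)N$ opinions above $1-\epsilon$.*
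2. *For every $b\in\mathcal B_-$, there is almost global extreme consensus.*

To interpret this, take $b\in\mathcal B_+$ and $b'\in\mathcal B_-$ with $b<b'$. At bias $b$, an open set of initial opinions leads to a nearly complete split. At the larger bias $b'$, almost all of those same initial opinions lead to agreement. Making everyone less biased can thus prevent a consensus that would otherwise have formed.

The theorem is consistent with the instability of exact polarization in [5, Theorem 4], since the opinions in item 1 are close to the extremes without reaching them.

**Remark 1.** The set $\mathcal B_+$ has to stay away from $0$. Let $\lambda_2<1$ be the second eigenvalue of $P$, and let $u$ be a nonconstant equilibrium with degree-weighted mean $\bar u$. Since $t-g_b(t)$ has slope at most $b$,

$$
(1-\lambda_2)\sum_i d_i(u_i-\bar u)^2\le\sum_i d_i(u_i-\bar u)\big(u_i-g_b(u_i)\big)\le b\sum_i d_i(u_i-\bar u)^2 .
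$$

Hence $b\ge1-\lambda_2$.

### B. Heterogeneous Bias

Suppose now that the individuals form $r$ groups, and that every member of group $j$ has bias $\beta_j$. Write $\beta=(\beta_1,\dots,\beta_r)$.

**Theorem 2.** *Let $\mathcal B_+,\mathcal B_-\subset(0,1)^r$, with $\mathcal B_+$ at a positive distance from $\mathcal B_-\cup\{\mathbf 0\}$, and let $0<\epsilon<\frac12$. There is a connected undirected graph with unit edge weights, divided into $r$ groups, on which system (1) with arbitrary self-weights has the following properties.*

1. *For every $\beta\in\mathcal B_+$, there is a stable disagreement with some opinions below $\epsilon$ and some above $1-\epsilon$.*
2. *For every $\beta\in\mathcal B_-$, there is almost global extreme consensus.*

Whether debiasing one group removes or creates a stable disagreement can therefore depend on the biases of the other groups in an essentially arbitrary way. Both theorems are existence results. They do not describe typical networks, and they make no claim about biases outside $\mathcal B_+\cup\mathcal B_-$.

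## IV. Analyses

### A. Energy and Stability

For $0\le b<1$ let $V_b(t)=\int_{|t|}^1(s-g_b(s))\,ds$, and let $V_1(t)=\frac12(1-t^2)$. The endpoint values $b=0,1$ are included for compactness. For $m\in[-1,1]$ put

$$
U_b(m)=\min_{|t|\le1}\Big[V_b(t)+\tfrac12(t-m)^2\Big].
$$

The bracket is convex in $t$, and we call any minimizer a *response* to $m$. For $b<1$ its derivative is $g_b(t)-m$, so the response is $h_b(m)$. A response to $m>0$ is at least $m$. With $h_1=1$ on $(0,1]$, we have

$$
U_b(m)=\int_{|m|}^1(h_b(s)-s)\,ds .
$$

Both $V$ and $U$ are jointly continuous and nonnegative. The function $U_b(m)$ is nonincreasing in $|m|$ and vanishes exactly when $b=0$ or $|m|=1$.

Define the energy

$$
E(u)=\tfrac12\sum_{i,j}A_{ij}\Big[V_{b_i}(u_i)+V_{b_j}(u_j)+\tfrac12(u_i-u_j)^2\Big]. \tag{3}
$$

Then $\partial_iE=d_i(g_i(u_i)-m_i)$. Let $\psi_i(t)=V_{b_i}(t)+\frac12(t-m_i)^2$, with $m_i$ the input at $u$. Expanding the quadratic terms gives

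$$
E(v)-E(u)=\sum_i d_i\big[\psi_i(v_i)-\psi_i(u_i)\big]-\tfrac12(v-u)^\top A(v-u). \tag{4}
$$

Call an equilibrium a *saddle* if the Hessian $\operatorname{diag}(d_ig_i'(u_i))-A$ has a negative eigenvalue. By (F2), the Jacobian of the update at a saddle has an eigenvalue greater than $1$.

The next two lemmas adapt standard arguments for order-preserving systems [14]–[16] and for iterated neural networks [8].

**Lemma 1.** *Let $\underline u<\overline u$ in $[-1,1]^N$ satisfy $g(\underline u)\le P\underline u$ and $g(\overline u)\ge P\overline u$, neither with equality in all coordinates. Then there is a locally asymptotically stable equilibrium strictly between them.*

*Proof:* Among the minimizers of $E$ on the box $[\underline u,\overline u]$, choose $u^*$ with the largest coordinate sum. If $u_i^*=\overline u_i$, then

$$
0\ge g_i(u_i^*)-(Pu^*)_i\ge g_i(\overline u_i)-(P\overline u)_i\ge0 ,
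$$

so the neighbors of $i$ are also at their upper bounds. Connectivity then gives $g(\overline u)=P\overline u$, which is excluded. The lower bounds are treated alike. Hence $u^*$ is an interior minimizer and an equilibrium.

The Hessian at $u^*$ is positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, deleting its first row and column leaves a positive definite matrix, whose inverse is entrywise positive on each component of $\mathbb G-\{1\}$. So the solutions of $\partial_2E=\dots=\partial_NE=0$ near $u^*$ form an analytic curve $u(\tau)$ with $u_1(\tau)=u_1^*+\tau$ and $u'(0)>\mathbf 0$.

The analytic function $E(u(\tau))$ has a minimum at $0$, and it is not constant by the choice of $u^*$. Its derivative $\partial_1E(u(\tau))$ therefore has the sign of $\tau$ for small $\tau\neq0$. By (F1) and (F2), each small box $[u(-\tau),u(\tau)]$ is invariant, and $u^*$ is its only equilibrium. The trajectories from $u(\pm\tau)$ converge monotonically to $u^*$ and enclose all others in the box. $\square$

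**Lemma 2.** *If $\mathbb G$ is not bipartite and every equilibrium is a saddle, then there is almost global extreme consensus.*

*Proof: Step 1: the increments tend to zero.* We claim that

$$
\psi_i(u_i^+)-\psi_i(u_i)\le-\tfrac12(u_i^+-u_i)^2. \tag{5}
$$

Drop the index, and assume by symmetry that $u^+>u$. With $f(t)=t-g_b(t)$, inequality (5) says that the average of $f$ over $[u,u^+]$ is at least $u^+-m$. Write $u=\tanh y$ and $u^+=\tanh Y$. By (F2),

$$
u^+-m\le Q:=\tanh Y-\tanh(Y-by).
$$

We use that the increment of $\tanh$ over an interval of fixed length grows as the midpoint approaches $0$. Let $\xi\in[y,Y]$.

- If $y\ge0$, then $f(\tanh\xi)\ge\tanh\xi-\tanh(\xi-by)\ge Q$.
- If $Y\le0$, then $-f(\tanh\xi)=\tanh(\xi+b|\xi|)-\tanh\xi\le\tanh(Y+b|\xi|)-\tanh Y\le-Q$.
- If $y<0<Y$, put $\theta=\tanh(b|y|)$. Then $Q=-\theta(1-(u^+)^2)/(1+\theta u^+)\le-\theta(1-u^+)$. The function $f$ is odd, and $0\le f\le\theta$ on $[0,|u|]$ by subadditivity of $\tanh$. Its average is thus nonnegative if $u^+\ge|u|$. Otherwise it is at least $-\theta(|u|-u^+)/(|u|+u^+)\ge-\theta(1-u^+)$.

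This proves (5). By (4), $E$ decreases at each step by at least $\frac12(u^+-u)^\top(D+A)(u^+-u)$. Since $\mathbb G$ is not bipartite, $D+A$ is positive definite. Hence $u(k+1)-u(k)\to\mathbf 0$.

*Step 2: the boundary.* Let $\mathcal S$ be the set of initial states that do not lead to extreme consensus, and consider a trajectory starting in $\mathcal S$. Put $\zeta_i=-\log(1-x_i)$. By (2), $\zeta_i^+\le\bar b\zeta_i+\zeta_j+C$ for every neighbor $j$. If some individual has $\zeta_j\le1$ throughout $[k,k+\tau]$, induction on the distance from that individual gives

$$
\|\zeta(k+t)\|_\infty\le C'\big(\bar b^{\,t/2}\|\zeta(k)\|_\infty+1\big)\qquad(0\le t\le\tau),
$$

with $C'$ independent of $k$ and $\tau$. Fix $\tau$ with $C'\bar b^{\,\tau/2}\le\frac12$. By (F3) we always have $\min_jx_j(k)\le\frac12$, so by Step 1 such an individual exists for all large $k$. Thus $\zeta$ is bounded. By symmetry the trajectory stays in a compact subset of the open cube, and by Step 1 its limit points are equilibria.

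*Step 3: $\mathcal S$ is null.* Suppose that $u^*\le v^*$ are distinct equilibria. Connectivity gives $u^*<v^*$. Move each slightly towards the other along the positive eigenvector for the least eigenvalue of its Hessian. Lemma 1 then gives a stable equilibrium, which is a contradiction.

Now suppose that $u(0)<v(0)$ both lie in $\mathcal S$. By the previous paragraph, the positive vectors $\delta(k)=v(k)-u(k)$ tend to zero. There are infinitely many $k$ with $\|\delta(k')\|\le\|\delta(k)\|$ for all $k'\ge k$. Along a subsequence of these, $u(k)$ tends to an equilibrium with Jacobian $J$, and $\delta(k)/\|\delta(k)\|$ tends to a unit vector $\xi\ge\mathbf 0$. It follows that $\|J^t\xi\|\le1$ for all $t$. This is impossible, because $J$ is nonnegative and irreducible with spectral radius greater than $1$.

So the Borel set $\mathcal S$ meets each line parallel to $\mathbf 1$ at most once, and it is null by Fubini's theorem. $\square$

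### B. Blocking at Prescribed Biases

For $0<\sigma<1$ define

$$
\phi_\sigma(b)=\int_\sigma^1h_b(s)\,ds,\qquad b\in[0,1].
$$

As (8) will show, this is the energy of an individual who listens to the two extremes in proportions $(1\pm\sigma)/2$.

**Lemma 3.** *The functions $\phi_\sigma$ with rational $\sigma\in(0,1)$ span a dense subspace of $C[0,1]$.*

*Proof:* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating them is zero. Continuity and differentiation in $\sigma$ give $\int h_b(\sigma)\,d\nu(b)=0$ for all $\sigma\in(0,1)$. Change variables to $\lambda=e^{-2/(1-b)}\in[0,e^{-2}]$. For $y>0$,

$$
h_b(\tanh y)=\frac{1-\lambda^y}{1+\lambda^y}=1+2\sum_{j\ge1}(-1)^j\lambda^{jy}.
$$

Letting $y\to\infty$ shows that $\nu$ has total mass zero. Hence $\Lambda(y)=\int\lambda^y\,d\nu$ satisfies $\Lambda(y)=\sum_{j\ge2}(-1)^j\Lambda(jy)$. The finite number $\sup_{y\ge1}y^2|\Lambda(y)|$ is then at most $\sum_{j\ge2}j^{-2}<1$ times itself, so it is zero. All moments of $\nu$ in $\lambda$ vanish, and $\nu=0$. $\square$

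We first build a weighted network in which one opinion is held fixed. A *template* is a finite connected undirected graph with positive rational weights, loops allowed, and a distinguished node $*$, the *anchor*. Every other node belongs to one of the $r$ groups. Its weight matrix is again denoted by $A$, and loops count in degrees and inputs.

A *state* gives each non-anchor node a value in $[-1,1]$. The anchor has value $1$ unless stated otherwise. A state is *balanced* if the value of each non-anchor node is a response to its input. Formulas (3) and (4) apply, with $V=0$ at the anchor. By (4) and convexity of $\psi_i$, every local minimizer of $E$ is balanced.

**Lemma 4.** *Let $K_+,K_-\subset[0,1]^r$ be compact, with $\mathbf 0\in K_-$. Suppose that some continuous function of the form $F_1(\beta_1)+\dots+F_r(\beta_r)$ is positive on $K_+$ and negative on $K_-$. For every $\epsilon\in(0,\frac12)$ there is a template such that:*

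1. *for $\beta\in K_-$, every balanced state is positive;*
2. *for $\beta\in K_+$, some balanced state is at most $-1+\epsilon$ on a fraction at least $1-\epsilon$ of the non-anchor nodes.*

The template is a chain whose weights decrease away from the anchor, which draws the boundary between the camps towards the far end. Additional nodes, called mediators, each listen to two distant parts of the chain. As the boundary leaves the anchor, one family of mediators ceases to straddle it and another begins to. Lemma 3 lets us choose the biases at which this exchange costs energy.

*Proof: Step 1: mediator types.* By Lemma 3 and scaling, there are finitely many types $\kappa$, each with a group $j(\kappa)$ and rational numbers $\sigma_\kappa\in(0,1)$ and $c_\kappa$, such that $\phi_\kappa:=\phi_{\sigma_\kappa}(\beta_{j(\kappa)})$ satisfies

$$
\sum_\kappa c_\kappa\phi_\kappa\ge1\ \text{ on }K_+,\qquad \sum_\kappa c_\kappa\phi_\kappa\le-1\ \text{ on }K_-. \tag{6}
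$$

Write $c_\kappa=\alpha'_\kappa-\alpha_\kappa$ with positive rationals $\alpha_\kappa,\alpha'_\kappa$. Put $\theta_\kappa=(1+\sigma_\kappa)/2$, $\bar U=\frac1r\sum_jU_{\beta_j}$, and

$$
\Phi_\kappa(p,q)=\tfrac12\theta_\kappa(1-\theta_\kappa)(p-q)^2+U_{\beta_{j(\kappa)}}\big(\theta_\kappa p+(1-\theta_\kappa)q\big). \tag{7}
$$

The integral formula for $U$ gives

$$
\Phi_\kappa(1,-1)=\Phi_\kappa(-1,1)=\phi_\kappa . \tag{8}
$$

We claim that there is $C_0>0$ with

$$
\sum_\kappa c_\kappa\Phi_\kappa(1,q)\le C_0\,\bar U(q)\qquad(\beta\in K_-,\ |q|\le1). \tag{9}
$$

At $\beta=\mathbf 0$, (6) reads $\sum_\kappa2c_\kappa\theta_\kappa(1-\theta_\kappa)\le-1$. Also $\theta_\kappa+(1-\theta_\kappa)q\ge\max(q,0)$. So the left side of (9) is at most

$$
-\tfrac14(1-q)^2+r\|c\|_1\,\bar U(\max(q,0)),
$$

which settles $q\ge0$. On the compact set $K_-\times[-1,0]$, the function $\bar U(q)$ vanishes only when $\beta=\mathbf 0$ or $q=-1$. At those points the left side of (9) is negative, by the last bound and by (6), respectively. Hence $\bar U(q)$ has a positive lower bound where the left side is nonnegative, and (9) follows.

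*Step 2: the template.* We choose large integers $L$, $T$ and $n$ in this order, independently of $\beta$, with $4\mid n$. Put $\ell=Ln$ and $Z=Tn$.

There are *chain nodes* $(i,j)$ for $1\le i\le Z$ and $1\le j\le r$, with $(i,j)$ in group $j$. All pairs $(i,j)$ with $i\le0$ are identified with the anchor. For an integer $z\le Z$, *window* $z$ is the probability vector

$$
\pi_z(i,j)=\frac{\max\{n-|z-n+1-i|,\,0\}}{rn^2}.
$$

It is supported on $z-2n+2\le i\le z$, so windows with $z\le0$ are concentrated at the anchor. The triangular shape gives

$$
\|\pi_z-\pi_{z-1}\|_1\le\frac2n,\qquad\|\pi_z-2\pi_{z-1}+\pi_{z-2}\|_1\le\frac4{n^2}. \tag{10}
$$

For each $\kappa$ and $1\le z\le Z$ there is also a *mediator* in group $j(\kappa)$, with unit coordinate vector $e_{\kappa z}$. Put $\pi_{\kappa z}=\theta_\kappa\pi_{z-\ell}+(1-\theta_\kappa)\pi_z$ and define

$$
A=\sum_{z=1}^Z\rho_z\,\pi_z\pi_z^\top+\sum_\kappa\sum_{z=1}^Z\mu_{\kappa z}\big(e_{\kappa z}\pi_{\kappa z}^\top+\pi_{\kappa z}e_{\kappa z}^\top\big),
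$$

where

$$
(\rho_z,\mu_{\kappa z})=\begin{cases}(3-z/Z,\ 6\alpha_\kappa/L),&z\le\ell,\\ (2-z/Z,\ 6\alpha'_\kappa/L),&z>\ell.\end{cases}
$$

For a state $u$, let $p_z=\pi_z^\top u$. Let $y_{\kappa z}$ be the value of a mediator, and let $m_{\kappa z}=\theta_\kappa p_{z-\ell}+(1-\theta_\kappa)p_z$ be its input. Splitting (3) according to the terms of $A$ gives

$$
E=\sum_z\rho_zS_z+\sum_{\kappa,z}\mu_{\kappa z}M_{\kappa z},
$$

where

$$
S_z=\sum_{i,j}\pi_z(i,j)\Big[V_{\beta_j}(u_{(i,j)})+\tfrac12(u_{(i,j)}-p_z)^2\Big]\ \ge\ \bar U(p_z) \tag{11}
$$

and

$$
\begin{aligned}
M_{\kappa z}&=V_{\beta_{j(\kappa)}}(y_{\kappa z})+\theta_\kappa\Big[S_{z-\ell}+\tfrac12(y_{\kappa z}-p_{z-\ell})^2\Big]+(1-\theta_\kappa)\Big[S_z+\tfrac12(y_{\kappa z}-p_z)^2\Big]\\
&\ge\theta_\kappa S_{z-\ell}+(1-\theta_\kappa)S_z+\Phi_\kappa(p_{z-\ell},p_z).
\end{aligned} \tag{12}
$$

Equality holds in (12) when $y_{\kappa z}$ is a response to $m_{\kappa z}$. For $z\le0$ we have $p_z=1$ and $S_z=0$.

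*Step 3: item 1.* Let $\beta\in K_-$ and let $u$ be balanced. Let $v$ be its shift by one position, so that chain node $(i,j)$ receives the value $u_{(i-1,j)}$ and mediator $(\kappa,z)$ receives $y_{\kappa,z-1}$, with $y_{\kappa0}=1$. Then $S_z(v)=S_{z-1}(u)$ and $M_{\kappa z}(v)=M_{\kappa,z-1}(u)$, with $M_{\kappa0}=0$. Reindexing the sums and discarding nonpositive terms at $z=Z$ gives

$$
E(v)-E(u)\le-\frac1Z\sum_{z=1}^ZS_z-S_\ell+\frac6L\sum_\kappa c_\kappa M_{\kappa\ell}.
$$

By (9), (11) and equality in (12), the last sum is at most $(\|c\|_1+C_0)S_\ell$. Take $L\ge6(\|c\|_1+C_0)$, so that the last two terms together are nonpositive. Since $u$ is balanced, the first sum in (4) is nonnegative. Therefore

$$
\begin{aligned}
\frac1Z\sum_zS_z&\le\tfrac12(v-u)^\top A(v-u)\\
&=\tfrac12\sum_z\rho_z(p_z-p_{z-1})^2+\sum_{\kappa,z}\mu_{\kappa z}(y_{\kappa z}-y_{\kappa,z-1})(m_{\kappa z}-m_{\kappa,z-1}).
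\end{aligned}
$$

In the rest of this step, implied constants may depend on $L$, $T$ and the choices in Step 1, but not on $n$, $\beta$ or $u$. By (10), the first sum on the right is $O(1/n)$. In the second, sum by parts on $1\le z\le\ell$ and on $\ell<z\le Z$, where $\mu_{\kappa z}$ is constant. As $|y_{\kappa z}|\le1$, (10) gives boundary terms of size $O(1/n)$ and $O(n)$ interior terms of size $O(1/n^2)$. Hence $\sum_zS_z=O(1)$.

Some residue class modulo $n/4$ thus has $S_z=O(1/n)$ for all its members. Consecutive members $z,z'$ have $\|\pi_z-\pi_{z'}\|_1\le\frac12$, so their windows share mass at least $\frac34$. Summing $(p_z-p_{z'})^2\le2(u-p_z)^2+2(u-p_{z'})^2$ over the shared mass gives

$$
\tfrac34(p_z-p_{z'})^2\le4(S_z+S_{z'}).
$$

The class has $4T$ members in $[1,Z]$, preceded by one with $p_z=1$. So $p_z\ge1-O(n^{-1/2})$ on the class. By (10), $p_z\ge\frac12-O(n^{-1/2})>0$ for all $z\le Z$ once $n$ is large.

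Each mediator now has a positive input, and hence a positive value. The input of a chain node is an average of window means and mediator values, so the chain nodes are positive too.

*Step 4: an energy barrier.* Let $\beta\in K_+$ and put $H=\sum_\kappa\alpha_\kappa\phi_\kappa$. Let $u^0$ be the state in which all chain nodes are at $-1$ and all mediators respond to their inputs. For this state $S_z\le\frac12$, and $S_z=0$ for $z\ge2n$. Also $M_{\kappa z}\le2$ for all $z$, with $M_{\kappa z}=\phi_\kappa$ for $2n\le z\le\ell$ and $M_{\kappa z}=0$ for $z\ge\ell+2n$. Thus, for large $L$,

$$
E(u^0)\le3n+6nH+\frac{24n}L\sum_\kappa(\alpha_\kappa+\alpha'_\kappa)\le n(6H+4).
$$

Let $X$ be the compact set of states with $E\le n(6H+4)$. By (6), (8) and uniform continuity, there is $\eta\in(0,\epsilon/2]$, independent of $L,T,n$ and $\beta\in K_+$, such that

$$
\sum_\kappa\alpha'_\kappa\Phi_\kappa(p,q)\ge H+\tfrac56\qquad\text{if } pq<0\text{ and }|p|,|q|\ge1-\eta. \tag{13}
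$$

Take a state in $X$, and call a window $z\in[1,Z]$ *undecided* if $|p_z|<1-\eta$. Since $\mathbf 0\notin K_+$, the quantity $\bar U(1-\eta)$ has a positive lower bound on $K_+$. By (11) there are at most $C_1n$ undecided windows, with $C_1$ independent of $L,T,n,\beta$. By (10), at least $n/4$ undecided windows separate any two decided windows of opposite signs. We can therefore divide $[1,Z]$ into at most $4C_1+1$ intervals, each labeled with a sign shared by its decided windows.

Suppose that a positive and a negative interval both contain at least $\ell$ windows. At least $\ell-C_1n$ residue classes modulo $\ell$ contain no undecided window. Each such class has consecutive members $z-\ell,z\in[1,Z]$ of opposite signs. By (12) and (13),

$$
E\ge\frac6L(\ell-C_1n)\Big(H+\frac56\Big)=n\Big(1-\frac{C_1}L\Big)(6H+5).
$$

For large $L$ this contradicts the definition of $X$. We now fix $L$.

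Put $C_2=C_1+(4C_1+1)L$. We have shown that $X=X_+\cup X_-$, where $X_\pm$ consists of the states in $X$ with $\pm p_z\ge1-\eta$ for all but at most $C_2n$ windows in $[1,Z]$. These sets are compact, and they are disjoint if $T>2C_2$. Moreover $u^0\in X_-$. Let $u^*$ minimize $E$ on $X_-$. Every nearby state is either in $X_-$ or outside $X$. So $u^*$ is a local minimizer of $E$, and it is balanced.

*Step 5: item 2.* Divide $[1,Z]$ into $T$ blocks of length $n$, and consider the state $u^*$. If $z>n$ and $p_z>-1+2\eta$, then by (10) the block of $z$ and the preceding block together contain at least $\eta n/2$ windows with mean above $-1+\eta$. Since $u^*\in X_-$, at most $4C_2/\eta$ blocks contain such a $z$. Mark these blocks and the first block.

Consider a node whose position is more than $\ell+2n$ from every marked block. Its input involves only windows with mean at most $-1+2\eta$, either directly or through mediators. Its value is therefore at most $-1+2\eta\le-1+\epsilon$. At most $(4C_2/\eta+1)(2L+5)n$ positions are excluded, and all positions carry equally many nodes. Choose $T$ so large that this number is at most $\epsilon Z$, and finally choose $n$ as required in Step 3. $\square$

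### C. From Templates to Graphs

We next replace the anchor by ordinary individuals and remove the weights. Scale a template so that its weights are even integers. For a large integer $R$, define a simple graph $\mathbb G_R$ as follows.

- Each non-anchor node $i$ becomes a *class* of $R^4$ individuals in the group of $i$. Distinct classes $i,j$ are joined by an $A_{ij}$-regular bipartite graph, and class $i$ carries an $A_{ii}$-regular graph.
- There are $R^2$ *ports*, all in group 1. Each member of class $i$ is joined to $A_{i*}$ ports, in such a way that each port has $R^2A_{i*}$ neighbors in class $i$.
- There is a *core* with $R^3$ individuals from each group. The core and the ports together form a clique.

Cyclic assignments give all the required regular graphs. The graph $\mathbb G_R$ is connected and not bipartite. In any state, the input of each clique member is within $O(1/R)$ of the mean value of the core. Call a template node a *follower* if its only neighbor is the anchor.

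**Lemma 5.** *Let $K_\pm\subset[0,1]^r$ be compact, with $\mathbf 0\notin K_+$, and let $0<\epsilon<\frac12$. Suppose that a template has only positive balanced states when $\beta\in K_-$. For all sufficiently large $R$, the following hold on $\mathbb G_R$ for every $\beta\in(0,1)^r$ and all self-weights.*

1. *If $\beta\in K_-$, there is almost global extreme consensus.*
2. *If $\beta\in K_+$ and $u^*$ is a balanced state with a negative entry, there is a stable disagreement that is at most $u_i^*$ on each class $i$, and at least $1-\epsilon$ on the clique and on the classes of followers.*

*Proof:* For item 1, by Lemma 2 it suffices to show that every equilibrium $u$ is a saddle. Let $d$ be the common degree in the core. For a core member $i$, the quantity $d\,g_i(u_i)+u_i$ equals the sum of $u$ over the clique, and it is an odd, strictly increasing function of $u_i$. Hence the core members of group $j$ share a value $v_j$, and all the $v_j$ have the same sign. Assume by symmetry that $v_j\ge0$, and put $\bar\beta=\max_j\beta_j$.

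First let $\bar\beta$ be small. Let $\tilde P$ be the restriction of $P$ to the individuals outside the core, and let $u^-=\max(-u,0)$ on those individuals. Since $|g_b(t)|\ge(1-b)|t|$,

$$
(1-\bar\beta)u^-\le\tilde Pu^- .
$$

A random walk from a class follows the template until it meets a port, and from a port it enters the core with probability $1-O(1/R)$. So there are $\tau$ and $c>0$, independent of large $R$, with $\|\tilde P^\tau\|_\infty\le1-c$. Choose $b_0>0$ with $(1-b_0)^\tau>1-c$. If $\bar\beta\le b_0$, then $u^-=\mathbf 0$, and $u=\mathbf 0$ by (F3). This equilibrium is a saddle, since its Hessian form takes the value $-\sum_id_ib_i$ at $\mathbf 1$.

Now suppose that for arbitrarily large $R$ there is an equilibrium that is not a saddle, for some $\beta\in K_-$ with $\bar\beta\ge b_0$. Let $t=\frac1r\sum_jv_j$, so that $g_{\beta_j}(v_j)=t+O(1/R)$. The nonnegative numbers $v_j-g_{\beta_j}(v_j)$ have sum $O(1/R)$, so $v_j=t+O(1/R)$ for each $j$. For the most biased group we also get $v_j-g_{b_0}(v_j)=O(1/R)$. Along a subsequence, therefore, $t\to0$ or $t\to1$.

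If $t\to0$, use the bound

$$
g_b'(s)\le\frac{1-b}{1-s^2}. \tag{14}
$$

The Hessian form at the indicator vector of the core, divided by $(rR^3)^2$, is then at most $-b_0/r+o(1)$. So the equilibrium is a saddle after all.

If $t\to1$, the least value of a port tends to $1$. Give the anchor this value, and give each template node the least value in its class. Each node is then at or above its response. Iterating the response map produces a decreasing sequence, whose limit is balanced for this anchor value. Being balanced is a closed condition on the state, the anchor value and $\beta\in[0,1]^r$. Along a further subsequence, these balanced states converge to one with anchor value $1$ and bias in $K_-$, which is positive by assumption. Hence $u>\mathbf 0$ for large $R$, contradicting (F3). This proves item 1.

For item 2, let $\overline u$ equal $1$ on the clique and $u_i^*$ on class $i$. Then $g(\overline u)\ge P\overline u$. Let $\underline u$ equal $h_{\beta_j}(1-\epsilon)$ on the core members of group $j$, $1-\epsilon$ on the ports and the follower classes, and $-1$ elsewhere. Its mean over the core exceeds $1-\epsilon$ by an amount that is uniformly positive on $K_+$. Hence $g(\underline u)\le P\underline u$ for large $R$.

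Followers have $u_i^*=1$. Every node has $u_i^*>-1$, since a value of $-1$ would spread to the anchor. Thus $\underline u<\overline u$. Neither vector solves $g(u)=Pu$, because a solution with an entry $\pm1$ is constant. Lemma 1 gives the required equilibrium. $\square$

### D. Proofs of the Theorems

We may assume that $\mathcal B_+$ is nonempty. Let $K_+$ be its closure, and let $K_-$ be the closure of $\mathcal B_-\cup\{\mathbf 0\}$.

*Proof of Theorem 1:* Apply Lemma 4 with $r=1$ and $F_1(b)=\operatorname{dist}(b,K_-)-\operatorname{dist}(b,K_+)$. If the resulting template has $n_0$ non-anchor nodes, add $n_0$ followers. They have value $1$ in every balanced state, so Lemma 5 applies. It gives almost global extreme consensus for $b\in\mathcal B_-$.

For $b\in\mathcal B_+$ it gives a stable disagreement with at least $(1-\epsilon)n_0R^4$ opinions $x_i\le\epsilon/2$ and at least $n_0R^4$ opinions $x_i\ge1-\epsilon/2$. Since $N=2n_0R^4+R^3+R^2$, both counts exceed $(\frac12-\epsilon)N$ for large $R$. $\square$

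*Proof of Theorem 2:* Let $\delta>0$ be the Euclidean distance between $K_+$ and $K_-$. Cover $K_+$ by finitely many closed balls of radius $\delta/3$ with centers in $K_+$. For each center $\beta^0$, the function

$$
\frac{\delta^2}4-\sum_j(\beta_j-\beta_j^0)^2
$$

is positive on its ball and negative on $K_-$. Apply Lemma 4 to the part of $K_+$ in each ball, and identify the anchors of the resulting templates.

A state of the combined template is balanced exactly when its restriction to each part is balanced. For $\beta\in K_-$, every such state is positive. For $\beta\in K_+$, use item 2 of Lemma 4 on a part whose ball contains $\beta$, and use $\mathbf 1$ on the other parts. This balanced state has an entry at most $-1+\epsilon$. Lemma 5 completes the proof. $\square$

## V. A Numerical Example

The failure of monotonicity can be checked by hand on a small weighted network. Take a path of five individuals with a common bias, arbitrary self-weights, and

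$$
(w_{12},w_{23},w_{34},w_{45})=(100,21,20,19).
$$

Individual 3 listens to two pairs and gives slightly more weight to the left one.

Let $b=0.8$, so that $h_b(t)=\frac{(1+t)^5-(1-t)^5}{(1+t)^5+(1-t)^5}$. The vectors

$$
\underline u=(0.9,\,0.9,\,-1,\,-1,\,-1),\qquad\overline u=(1,\,1,\,0.36,\,-0.9,\,-0.99)
$$

satisfy the conditions of Lemma 1, because

$$
h_b\big(\tfrac{69}{121}\big)>0.99,\quad h_b\big(\tfrac3{41}\big)<0.352,\quad h_b\big(-\tfrac{11.61}{39}\big)<-0.91,\quad h_b(0.9)>0.99 .
$$

So there is a stable disagreement with $x_1,x_2>0.95$ and $x_4,x_5<0.05$.

Now let $0.99\le b<1$, and suppose that $u$ is an equilibrium that is not a saddle. The leading $2\times2$ minor of its Hessian gives $g_b'(u_1)g_b'(u_2)\ge100/121$. Since $|u_2|\le|u_1|$, (14) yields $|u_1|>0.99$, and we may take $u_1>0.99$. Using $h_b(t)\ge\tanh(100t)$ for $t\ge0$, we obtain in turn

$$
m_2>0.6,\quad u_2>0.999,\quad m_3>0.0238,\quad u_3>0.98,\quad m_4>0 .
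$$

Thus $u>\mathbf 0$, contradicting (F3). There is no stable disagreement for any $b\in[0.99,1)$.

At the lower bias, individual 3 stays moderate and the two pairs coexist. At the higher bias, individual 3 sides firmly with the left pair and wins over the right one.

## VI. Conclusion

Under weak biased assimilation, stable disagreement and almost global extreme consensus can be assigned to arbitrary separated sets of bias values on one undirected network, provided the set assigned to disagreement stays away from zero. The same holds for any finite number of groups with different biases. Whether reducing bias reduces polarization therefore cannot be decided without knowledge of the network. It remains open to identify natural classes of graphs on which the dependence is monotone, and to determine how many individuals are needed to realize a given pattern.
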